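\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rp}{\mathbb{R}^n_{+}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{\bf A two-molecule threshold for stochastic\\ Michaelis--Menten networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Blanchini, Breda, Giordano and Liessi \cite{BBGL} proved that a positive
equilibrium of a Michaelis--Menten network is locally stable for all
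parameter values, and Sontag \cite{Sontag} proved that it is globally stable.
We ask whether a parameter-free guarantee survives when molecules are made and
degraded at random. For inhibitory networks, the answer changes when the
Michaelis constants cross two molecules. If they are all at least $K>2$, then
the ratio between $K$ plus a stationary copy number and $K$ plus its
deterministic equilibrium value has mean at most $K/(K-2)$, and so does its
reciprocal. This holds for all network sizes, graphs and rates, and it extends
to activating edges under an explicit condition. The constant is optimal,
already for four species, and no bound exists for $K\le2$. For every $K<2$,
inhibitory networks with all Michaelis constants equal to $K$ can have two
arbitrarily distant stationary phases. With auxiliary species and rescaling,
they also reproduce any smooth dynamics on compact sets of positive states,
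over any finite time, with high probability.
\end{abstract}

\section{Introduction}

In a Michaelis--Menten network, each species decays linearly and is produced
at a rate which is a sum of non-cooperative activating and inhibiting terms.
By \cite{BBGL} and \cite{Sontag}, a positive equilibrium of such a network
attracts all positive solutions. The appeal of this theorem is that one can
use it without knowing the graph or the parameters: whatever they are, the
network is neither a switch nor an oscillator.

In a cell, however, the rate equations only approximate a Markov chain of
molecule counts, and it is known that the two can disagree. Paulsson, Berg and
Ehrenberg \cite{PBE} showed that fluctuations in an inhibitor can sharpen a
hyperbolic response, an effect which they named stochastic focusing. Lipshtat,
Loinger, Balaban and Biham \cite{LLBB}, and Kim, Qian and Sauro \cite{KQS},
found non-cooperative circuits that become bistable in the presence of noise.
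On the positive side, a fixed network follows its rate equations in the
large-volume limit \cite{Kurtz70}, and Grunberg and Del Vecchio \cite{GDV}
have given rates for stationary distributions. Moments can also be bounded by
drift conditions \cite{GBK} or by optimization \cite{HB}. The constants in
these results depend on the network, so they do not give a guarantee of the
kind proved in \cite{BBGL,Sontag}.

We prove such a guarantee, and find where it ends. It is simplest to state
when all edges are inhibitory. Suppose that every Michaelis constant, measured
in molecules, is at least $K>2$. If $X$ has the stationary law and $\xbar$ is
the deterministic equilibrium, then
\begin{equation}
\E\,\frac{K+X_i}{K+\bar x_i}\;\le\;\frac{K}{K-2},
\qquad
\E\,\frac{K+\bar x_i}{K+X_i}\;\le\;\frac{K}{K-2}
\label{eq:intro}
\end{equation}
for every species. Theorem~\ref{thm:main} also covers higher moments,
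transients from any initial state, and activating edges that satisfy condition
(M$_K$) below. Nothing is assumed about the number of species, their
abundances, or their time scales.

Conversely, consider inhibitory networks whose Michaelis constants all equal
$K$. Theorem~\ref{thm:sharp} shows that four species suffice to approach the
constant in the first inequality of \eqref{eq:intro}, and to exceed every
constant if $K\le2$. If $K<2$, the stationary law can split into two phases
that are arbitrarily far apart (Theorem~\ref{thm:bistable}). Larger networks
can then follow any prescribed smooth differential equation on the positive
orthant, from a compact set of initial conditions and for a finite time
(Theorem~\ref{thm:universal}). The rate equations of all these networks are
globally stable.

The Lyapunov function used in \cite{Sontag} is a maximum over species, and the
expectation of a maximum grows with the size of the network. We replace it by
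a system of \emph{linear} inequalities for fold changes and their reciprocals,
which can be averaged before the maximum is taken. In these inequalities,
random births and random deaths each use up one of the $K$ molecules. When
fewer than two are available, the deficit acts as a negative constant input,
and that is enough to build any vector field.

\section{The model}

The rate equations for $n\ge2$ species are
\begin{equation}
\dot x_i=-d_ix_i+f_i(x),
\qquad
f_i(x)=b_i+\sum_{j\ne i}h_{ij}(x_j),
\label{eq:sys}
\end{equation}
on $\Rp=[0,\infty)^n$, with $d_i>0$ and $b_i\ge0$. The sum runs over the edges
$j\to i$ of a directed graph. Each edge carries constants $a_{ij},k_{ij}>0$
and one of the functions
\[
h_{ij}(s)=\frac{a_{ij}\,s}{k_{ij}+s}\quad(\text{activation, }\sigma_{ij}=1),
\qquad
h_{ij}(s)=\frac{a_{ij}\,k_{ij}}{k_{ij}+s}\quad(\text{inhibition, }\sigma_{ij}=-1).
\]
We assume throughout that $b_i>0$ whenever $i$ has no incoming edge. Since $f$
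is bounded, Brouwer's theorem provides an equilibrium $\xbar\in\Rp$.

The stochastic network is the Markov chain $X(t)$ on $\{0,1,2,\dots\}^n$ with
generator
\begin{equation}
Lg(x)=\sum_i f_i(x)\bigl[g(x+e_i)-g(x)\bigr]
+\sum_i d_ix_i\bigl[g(x-e_i)-g(x)\bigr].
\label{eq:gen}
\end{equation}
More generally, we call \eqref{eq:gen} a \emph{birth--death network} whenever
the $f_i$ are bounded and nonnegative. Such a chain is dominated by
independent immigration--death processes. It is therefore nonexplosive, its
moments are finite, and its law converges to a unique stationary law, whose
marginals are dominated by Poisson laws. We write $X(\infty)$ for a random
vector with the stationary law.

For $K>0$, we say that \eqref{eq:sys} has \emph{margin} $K$ if the following
holds:
\begin{itemize}
\item[(M$_K$)] there are numbers $\theta_i\ge K$ with $\theta_j\le k_{ij}$ on
inhibitory edges and $\theta_j<k_{ij}$ on activating edges, such that
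\begin{equation}
b_i+d_i(\theta_i-K)\;\ge\;\sum_{j:\ \sigma_{ij}=1}
\frac{a_{ij}\,\theta_j}{k_{ij}-\theta_j},
\qquad i=1,\dots,n.
\label{eq:margin}
\end{equation}
\end{itemize}
Informally, one can move the origin to $-\theta$, keep the form of the
equations, and be left with a constant input worth $K$ molecules at each node.
An inhibitory network has margin $\min k_{ij}$, with all $\theta_i$ equal to
that minimum. A general network has some positive margin if $b_i>0$ at each
activated node, or if its activating edges form no cycle. Changing the volume
multiplies all $a_{ij}$, $b_i$ and $k_{ij}$ by one factor, and multiplies the
margin by the same factor.

A \emph{$K$-repression network} is a network \eqref{eq:sys} in which every
edge is inhibitory and every $k_{ij}$ equals $K$. It has margin $K$, and its
rate equations are globally stable by \cite{Sontag}.

Under (M$_K$), we use the notation
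\[
z_i=\theta_i+x_i,\qquad
\bar z_i=\theta_i+\bar x_i,\qquad
\lambda_i(x)=\frac{f_i(x)}{d_i}+\theta_i-K,
\]
\[
u_i=\frac{z_i}{\bar z_i},\qquad
v_i=\frac{\lambda_i(x)}{\lambda_i(\xbar)},\qquad
\delta_i=\frac{K}{\bar z_i},\qquad
V(x)=\max_i|\log u_i| .
\]
Thus $V(x)$ is the Thompson distance between $x+\theta$ and $\xbar+\theta$.
The equilibrium equations read $\lambda_i(\xbar)=(1-\delta_i)\bar z_i$.

\section{The key observations}

The first lemma is deterministic. Contraction in the Thompson metric bounds
the fold change of a production rate by the largest fold change among its
inputs. We need a bound by an \emph{average}, with weights that do not depend
on $x$.

\begin{lemma}\label{lem:linear}
Assume \emph{(M$_K$)}. Then $\lambda_i>0$ on $\Rp$, and the numbers
\[
w_{ij}:=\frac{\bar z_j\,|h_{ij}'(\bar x_j)|}{d_i\,\lambda_i(\xbar)},
\qquad
w_{i0}:=1-\sum_{j\ne i}w_{ij}
\]
are nonnegative. For all $x\in\Rp$, $p\ge1$ and $\sigma=\pm1$,
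\begin{equation}
v_i^{\sigma p}\;\le\;w_{i0}+\sum_{j\ne i}w_{ij}\,u_j^{\sigma\sigma_{ij}p}.
\label{eq:linear}
\end{equation}
This holds for any point $\xbar\in\Rp$, whether or not it is an equilibrium.
\end{lemma}

\begin{proof}
Consider an edge $j\to i$, drop the indices, and put $k'=k-\theta_j$. If the
edge is inhibitory, then $h=g(z):=ak/(k'+z)$. If it is activating, then
\[
h=g(z)-\frac{a\theta_j}{k'},\qquad g(z):=\frac{ak}{k'}\,\frac{z}{k'+z}.
\]
By \eqref{eq:margin}, $d_i\lambda_i$ is a nonnegative constant plus the sum of
the positive functions $g_{ij}(z_j)$. The constant is positive if the sum is
empty, so $\lambda_i>0$.

Let $r=\bar z|g'(\bar z)|/g(\bar z)\in(0,1]$. In both cases, direct
substitution gives
\[
g(\bar z)/g(z)=1-r+r\,u_j^{-\sigma_{ij}}.
\]
By convexity of $t\mapsto1/t$, also
$g(z)/g(\bar z)\le1-r+r\,u_j^{\sigma_{ij}}$. Now $v_i$ is a convex combination
of $1$ and the ratios $g_{ij}(z_j)/g_{ij}(\bar z_j)$, in which the latter have
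weights $g_{ij}(\bar z_j)/(d_i\lambda_i(\xbar))$. Multiplying such a weight by
$r$ gives $w_{ij}$, so $w_{i0}\ge0$. Convexity of $t\mapsto t^{\sigma}$ yields
\eqref{eq:linear} for $p=1$, and convexity of $t\mapsto t^p$ yields the
general case.
\end{proof}

One consequence is that a network with a positive margin has only one
equilibrium. Indeed, any equilibrium satisfies
$u_i=(1-\delta_i)v_i+\delta_i$. So $R=\max_{i,\sigma}u_i^\sigma\ge1$ satisfies
$R\le(1-\delta_i)R+\delta_i$ for some $i$, which forces $R=1$.

The second lemma accounts for the noise. For an integer $p$ with $1\le p<K-1$,
put
\[
M_p:=\frac{K}{K-p-1}.
\]

\begin{lemma}\label{lem:noise}
Assume \emph{(M$_K$)}, and let $p$ be an integer with $1\le p<K-1$. At every
state, and for $\sigma=\pm1$,
\begin{equation}
L\bigl(u_i^{\sigma p}\bigr)\;\le\;
d_i\Bigl[(1-\delta_i)\,v_i^{\sigma p}+\delta_iM_p^{\,p}-u_i^{\sigma p}\Bigr].
\label{eq:noise}
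\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$, and write $M=M_p$ and
$A=1-\delta=\lambda(\xbar)/\bar z\in(0,1)$. Note that $z\ge K>2$. The birth
and death rates, divided by $d$, are $\lambda-(\theta-K)$ and
$(z-K)-(\theta-K)$. Hence, for any convex function $\varphi$ of $z$,
\begin{equation}
\frac{L\varphi}{d}\;\le\;\lambda\bigl[\varphi(z+1)-\varphi(z)\bigr]
+(z-K)\bigl[\varphi(z-1)-\varphi(z)\bigr].
\label{eq:convex}
\end{equation}

\emph{The case $\sigma=-1$.} Take $\varphi(z)=z^{-p}$ and $r=1/(z+\frac12)$.
Convexity gives
\[
z^{-p}-(z+1)^{-p}\ge p\,r^{p+1},\qquad r^p\ge z^{-p}-\tfrac p2z^{-p-1},
\]
and the arithmetic--geometric mean inequality gives
$p\lambda r^{p+1}+A^{p+1}\lambda^{-p}\ge(p+1)Ar^p$. Since $A\le1$, the birth
term in \eqref{eq:convex} is at most
\begin{equation}
A^{p+1}\lambda^{-p}-(p+1)A\,z^{-p}+\tfrac{p(p+1)}2\,z^{-p-1}.
\label{eq:birth}
\end{equation}
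For the death term, expand
$(z-1)^{-p}-z^{-p}=p\,z^{-p-1}\sum_{l\ge0}c_lz^{-l}$. Here $c_0=1$,
$c_1=(p+1)/2$, and $c_{l+1}/c_l=(p+l+1)/(l+2)\le(p+1)/2<K$. After
multiplication by $z-K$, every coefficient but the first is negative. So the
death term is at most
\begin{equation}
p\,z^{-p}-p\bigl(K-\tfrac{p+1}2\bigr)z^{-p-1}.
\label{eq:death}
\end{equation}
Adding \eqref{eq:birth} and \eqref{eq:death}, and multiplying by $\bar z^p$,
we get
\[
\frac{L(u^{-p})}{d}\;\le\;A\,v^{-p}-u^{-p}
+\delta\Bigl[(p+1)u^{-p}-\frac{p\,u^{-p-1}}{M}\Bigr].
\]
The bracket is at most $M^p$, again by the arithmetic--geometric mean
inequality.

\emph{The case $\sigma=1$.} Take $\varphi(z)=z^p$, and integrate the
inequality $p\lambda t^{p-1}\le A^{1-p}\lambda^p+(p-1)At^p$ over
$t\in[z,z+1]$. We have
\[
\int_z^{z+1}t^p\,dt\le z^p+\tfrac p2(z+1)^{p-1},
\qquad (1+1/z)^{p-1}\le e^{(p-1)/K}\le M .
\]
So the birth term is at most
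$A^{1-p}\lambda^p+(p-1)Az^p+\binom p2Mz^{p-1}$. By Taylor's formula,
$z^p-(z-1)^p\ge pz^{p-1}-\binom p2z^{p-2}$, so the death term is at most
$-pz^p+\bigl(pK+\binom p2\bigr)z^{p-1}$. The total coefficient of $z^{p-1}$ is
at most $p\bigl(K+(p+1)M\bigr)=pKM$. Dividing by $\bar z^p$, we get
\[
\frac{L(u^{p})}{d}\;\le\;A\,v^{p}-u^{p}
+\delta\bigl[pMu^{p-1}-(p-1)u^p\bigr],
\]
and this bracket is at most $M^p$ as well.
\end{proof}

\begin{remark}
For $p=1$, the coefficient of $z^{-2}$ is $1$ in \eqref{eq:birth} and $1-K$ in
\eqref{eq:death}. Their sum is $2-K$, and this is where the two molecules come
from.
\end{remark}

\section{Global bounds above two molecules}

\begin{theorem}[parameter-free bounds]\label{thm:main}
Assume \emph{(M$_K$)} with $K>2$, and let $p$ be an integer with $1\le p<K-1$.
Put
\[
\gamma:=\min_i d_i\Bigl(1-(1-\delta_i)\sum_{j\ne i}w_{ij}\Bigr)
\;\ge\;\min_id_i\delta_i\;>\;0 .
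\]
For every initial state $x^0$, every species $i$, both signs, and all $t\ge0$,
\begin{equation}
\E\Bigl[\Bigl(\frac{\theta_i+X_i(t)}{\theta_i+\bar x_i}\Bigr)^{\pm p}\Bigr]
\;\le\;M_p^{\,p}+e^{-\gamma t}\max\bigl\{e^{pV(x^0)}-M_p^{\,p},\,0\bigr\}.
\label{eq:transient}
\end{equation}
In particular,
\begin{equation}
\E\Bigl[\Bigl(\frac{\theta_i+X_i(\infty)}{\theta_i+\bar x_i}\Bigr)^{\pm p}\Bigr]
\;\le\;\Bigl(\frac{K}{K-p-1}\Bigr)^{p}.
\label{eq:stationary}
\end{equation}
\end{theorem}

\begin{proof}
Let $y_i^\sigma(t)=\E\bigl[u_i(X(t))^{\sigma p}\bigr]-M_p^{\,p}$. Dynkin's
formula applies, since all moments are bounded on bounded time intervals.
Lemmas~\ref{lem:linear} and~\ref{lem:noise}, together with $M_p\ge1$, give
\[
\dot y_i^{\sigma}\;\le\;
d_i\Bigl[(1-\delta_i)\sum_{j\ne i}w_{ij}\,y_j^{\sigma\sigma_{ij}}-y_i^{\sigma}\Bigr].
\]
This is a closed linear system of $2n$ differential inequalities. Its matrix
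has nonnegative off-diagonal entries, and its row sums are at most $-\gamma$.
The comparison principle gives \eqref{eq:transient}. Letting $t\to\infty$ and
using Fatou's lemma gives \eqref{eq:stationary}.
\end{proof}

For inhibitory networks and $p=1$, this is \eqref{eq:intro}. Here are three
consequences.

\begin{corollary}\label{cor:main}
Assume \emph{(M$_K$)} with $K>2$. In the stationary regime:
\begin{enumerate}\itemsep1pt
\item[(a)] $\E\,(\log u_i)^2\le 4/(K-2)$ for every $i$;
\item[(b)] if $K\ge16\log(2n)$, then $\E\,V\le4\sqrt{\log(2n)/K}$;
\item[(c)] the matrix $\Gamma$ with entries $|h_{ij}'(\bar x_j)|/d_i$ on edges,
and zero elsewhere, has spectral radius less than one, and
\[
\bigl|\E X_i(\infty)-\bar x_i\bigr|\;\le\;
\frac{2K}{K-2}\,\bigl[(I-\Gamma)^{-1}\mathbf 1\bigr]_i .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Use $(\log u)^2\le u+u^{-1}-2$ and \eqref{eq:stationary} with $p=1$.

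(b) Let $\ell=\log(2n)>1$ and $p=\lceil\sqrt{K\ell}\,\rceil$, so that
$p+1\le\frac32\sqrt{K\ell}\le\frac38K$. Since
$e^{pV}\le\sum_{i,\sigma}u_i^{\sigma p}$, Jensen's inequality gives
\[
\E\,V\le\frac{\ell}{p}+\log M_p\le\frac\ell p+\frac{p+1}{K-p-1}
\le\Bigl(1+\frac{12}5\Bigr)\sqrt{\ell/K}.
\]

(c) We have $\Gamma_{ij}\bar z_j=(1-\delta_i)\bar z_iw_{ij}$. Thus
$(\Gamma\bar z)_i<\bar z_i$, which bounds the spectral radius. Put
$\epsilon_i=\bar z_i\max_\sigma(\E u_i^\sigma-1)$. Stationarity gives
$\E L(u_i^\sigma)=0$, and then the two lemmas give
$\epsilon\le\Gamma\epsilon+K(M_1-1)\mathbf 1$ componentwise. The matrix
$(I-\Gamma)^{-1}$ is nonnegative, and $K(M_1-1)=2K/(K-2)$. Finally,
$1-\E u_i\le\E u_i^{-1}-1$, so $|\E X_i(\infty)-\bar x_i|\le\epsilon_i$.
\end{proof}

The matrix $\Gamma$ does not change with the volume. So (c) says that, once
the margin is at least three, the rate equations predict each stationary mean
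to within an explicit number of molecules, however large the volume.

\section{Fast species}

We turn to the converse results. In this section and the next, $K>0$ is
arbitrary. Our first task is to show that repression networks can imitate a
larger class of production rates.

Consider a sequence of birth--death networks on a common set of species, and a
birth--death network $\mathcal N$ on a subset of these species. We say that
$\mathcal N$ is the \emph{limit} of the sequence if, on that subset, the
trajectories from every fixed initial state converge in law to those of
$\mathcal N$, in the Skorokhod topology, and the stationary laws converge to
that of $\mathcal N$. Weak convergence is metrizable, and there are countably
many initial states. So a diagonal argument turns each of the iterated limits
below into a single limit.

The next lemma is a standard averaging principle, see \cite{Kurtz92}. We
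include the short proof for the case that we need.

\begin{lemma}\label{lem:average}
In a birth--death network with state $(x,w)$, suppose that the last species
has birth rate $N\beta(x,w)$ and death rate $Nw$, where $0<\beta\le\beta_*$,
and that the other rates do not depend on $N$. Let $\nu_x$ be the stationary
law of the last species when $x$ is frozen. As $N\to\infty$, these networks
have as limit the network with state $x$ and birth rates
$\sum_w\nu_x(w)f_i(x,w)$.
\end{lemma}

\begin{proof}
Write the generator as $L_N=L_0+NQ$, and let $\bar L$ be the averaged
generator. For a finitely supported function $g(x)$, put $r=\bar Lg-L_0g$.
This function is bounded, it vanishes for all but finitely many $x$, and it
has mean zero under each $\nu_x$. By detailed balance, a solution of $Q\chi=r$
is given by $\chi(x,0)=0$ and
\[
\chi(x,w+1)-\chi(x,w)=-\frac{1}{(w+1)\,\nu_x(w+1)}\sum_{l>w}\nu_x(l)\,r(x,l).
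\]
These increments are bounded, because
$\sum_{l>w}\nu_x(l)\le e^{\beta_*}\nu_x(w+1)$. Hence $|\chi|+|L_0\chi|\le Cw$
for some constant $C$, and
\[
L_N(g+\chi/N)=\bar Lg+L_0\chi/N .
\]
The mean of the last species is bounded uniformly in $N$ and in time, so the
terms containing $\chi$ vanish in $L^1$ as $N\to\infty$. The other species
have uniformly bounded birth rates and fixed decay rates, so their
trajectories and their stationary laws are tight. Every limit point of the
trajectories therefore solves the martingale problem for $\bar L$, and every
limit point $\pi$ of the stationary laws satisfies $\pi(\bar Lg)=0$ for all
such $g$. The averaged chain is nonexplosive and has a unique stationary law,
so both limit points are unique.
\end{proof}

Let $\F$ be the smallest set of functions that contains $1$ and all
$1/(K+x_j)$, and is closed under nonnegative linear combinations and under the
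operations $F\mapsto1/(c+F)$ with $c>0$. We call these operations
\emph{reciprocals}. All members of $\F$ are bounded. A \emph{composite
network} is a birth--death network whose birth rates are not identically zero
and have the form
\[
f_i(x)=b_i+\sum_{j\ne i}\frac{a_{ij}K}{K+x_j}
+\sum_l\frac{\alpha_{il}}{c_{il}+F_{il}(x)},
\]
with nonnegative coefficients, $c_{il}>0$ and $F_{il}\in\F$. The functions
$F_{il}$ may depend on $x_i$.

\begin{lemma}\label{lem:composite}
Every composite network is a limit of $K$-repression networks, with one
additional species for each reciprocal in the formulas for its birth rates.
Its rate equations have exactly one equilibrium. On the original species, this
agrees with the equilibrium of every network in the sequence.
\end{lemma}

\begin{proof}
Choose one term $\alpha/(c+F)$, and let $\Omega>K/c$. Introduce a species $W$
with birth rate $N\bigl(\Omega(c+F)-K\bigr)$ and death rate $NW$, and replace
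the chosen term by $\alpha\Omega/(K+W)$. The new network is composite and has
one reciprocal fewer. Its equilibria correspond bijectively to those of the
old one, through $K+W=\Omega(c+F)$.

As $N\to\infty$, Lemma~\ref{lem:average} replaces the new term by
$\alpha\Omega\,\E[1/(K+\Pi)]$, where $\Pi$ is Poisson with mean
$\mu=\Omega(c+F)-K$. Now $(K+\mu)\,\E[1/(K+\Pi)]\to1$ as $\mu\to\infty$. So
the averaged term tends to $\alpha/(c+F)$, uniformly in $x$, as
$\Omega\to\infty$. Uniform convergence of the birth rates implies convergence
of the trajectories, by coupling. It also implies convergence of the
stationary laws, by tightness and the stationary equations.

Repeating this step removes all the reciprocals and leaves a $K$-repression
network. Such a network has exactly one equilibrium, as noted after
Lemma~\ref{lem:linear}.
\end{proof}

\section{Noise as a negative input}

All our examples use the same component. Fix $q\in(0,1)$, and consider one
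species $X$ with death rate $x$ and birth rate
\[
\beta_\eta(x):=\Bigl(\frac{q}{K+x}+(1-q)\,\eta\Bigr)^{-1},
\]
where $\eta>0$ is an input. In the realization of Lemma~\ref{lem:composite},
$X$ and a fast, abundant partner repress each other. The output of the
component is $1/(K+X)$. Let $\phi(\eta)$ be its stationary mean. Let
$\bar\phi(\eta)=1/(K+\xi)$ be its deterministic value, where $\xi$ is the
unique positive solution of $\beta_\eta(\xi)=\xi$.

\begin{lemma}\label{lem:module}
The functions $\phi$ and $\bar\phi$ are continuous, and $\phi$ is
nondecreasing. As $\eta\to0$,
\[
\frac1{\phi(\eta)}=\frac1\eta+D+o(1),
\qquad
\frac1{\bar\phi(\eta)}=\frac1\eta+\bar D+o(1),
\]
where
\[
D:=\frac{K-1-q}{1-q},\qquad \bar D:=\frac{K}{1-q}.
\]
\end{lemma}

\begin{proof}
The equation for $\xi$ can be written as $\eta(K+\xi)=1+\bar D/\xi$. Its
solution is continuous in $\eta$. As $\eta\to0$, we get $\xi\to\infty$ and
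$\eta\xi\to1$, and this gives the expansion of $1/\bar\phi$.

The stationary law $\nu$ of $X$ satisfies
\begin{equation}
\frac{\nu(x+1)}{\nu(x)}=\frac{\beta_\eta(x)}{x+1}
=\frac{K+x}{x+1}\cdot\frac1{q+(1-q)\,\eta\,(K+x)} .
\label{eq:balance}
\end{equation}
Continuity of $\phi$ follows by dominated convergence. The ratios decrease
with $\eta$, so $X$ decreases stochastically and $\phi$ is nondecreasing.

The product of the first factors in \eqref{eq:balance}, over $0,\dots,x-1$,
lies between two positive multiples of $(1+x)^{K-1}$. The second factor is
greater than one when $\eta(K+x)<1$ and less than one when $\eta(K+x)>1$. For
fixed $\varepsilon>0$, it is bounded away from one when
$|\eta(K+x)-1|\ge\varepsilon/2$. Comparing $\nu(x)$ with
$\nu(\lfloor1/\eta\rfloor)$, we conclude that the event
$|\eta(K+X)-1|>\varepsilon$ has probability exponentially small in $1/\eta$.

Next, sum the identity $\nu(x)/(x+1)=\nu(x+1)/\beta_\eta(x)$ over $x$:
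\[
\E\,\frac1{X+1}=\E\Bigl[\frac{q}{K+X-1}+(1-q)\eta\,;\ X\ge1\Bigr].
\]
With $Z=K+X$, we have
\[
\frac1{X+1}=\frac1Z+\frac{K-1}{Z(X+1)},
\qquad
\frac1{Z-1}=\frac1Z+\frac1{Z(Z-1)} .
\]
The concentration just proved therefore gives
\[
\phi+(K-1)\eta^2=q\phi+q\eta^2+(1-q)\eta+o(\eta^2).
\]
Thus $\phi=\eta-D\eta^2+o(\eta^2)$, which is the claim.
\end{proof}

\begin{remark}
In the variable $1/\eta$, the deterministic component adds the positive
constant $\bar D$, while the stochastic one adds $D$. Without feedback
($q=0$), $X$ is Poisson and $D=K-1$. The negative sign for $K<1$ is the
stochastic focusing of \cite{PBE}. Feedback enlarges the range: $D$ can be
made negative exactly when $K<2$.
\end{remark}

\begin{proposition}\label{prop:reduced}
Let $a,d,\alpha>0$, and let $\eta_i=\alpha+F_i$ for $i=1,\dots,m$, where the
$F_i\in\F$ are functions of $y=(y_1,\dots,y_m)$. The birth--death network in
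which $Y_i$ has birth rate $a\,\phi(\eta_i(Y))$ and death rate $dY_i$ is a
limit of $K$-repression networks. These have $3m$ species, plus one for each
reciprocal in the $F_i$. The $Y$-coordinates of their equilibria are given by
the unique nonnegative solution of
\begin{equation}
d\,\bar y_i=a\,\bar\phi\bigl(\eta_i(\bar y)\bigr),\qquad i=1,\dots,m.
\label{eq:redeq}
\end{equation}
\end{proposition}

\begin{proof}
Let $X_i$ have birth rate $N_i\,\beta_{\eta_i(Y)}(X_i)$ and death rate
$N_iX_i$. Let $Y_i$ have birth rate $a/(K+X_i)$ and death rate $dY_i$. This
network is composite, and for all $N_i$ its equilibria correspond to the
solutions of \eqref{eq:redeq}. Apply Lemma~\ref{lem:composite} to it, and let
$N_1,\dots,N_m$ tend to infinity one at a time, using
Lemma~\ref{lem:average}.
\end{proof}

\section{Sharpness and bistability}

In Proposition~\ref{prop:reduced}, take $m=1$, $d=1$ and $a=\kappa\Omega$,
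where $\kappa,\Omega>0$. Put
\[
s=\frac{K+Y}{\Omega},\qquad \eta(s)=\alpha+\frac{s}{1+s}.
\]
Since $s/(1+s)=1/\bigl(1+\Omega/(K+Y)\bigr)$ uses one reciprocal, the
repression networks have four species. Their graph is a ring with one
additional edge.

The limiting chain $Y$ has stationary weights
\[
\frac{\pi(y)}{\pi(0)}=\frac{(\kappa\Omega)^y}{y!}
\prod_{l<y}\phi\Bigl(\eta\Bigl(\frac{K+l}\Omega\Bigr)\Bigr).
\]
Define
\[
I_\kappa(s)=s\log\kappa+J_\alpha(s),
\qquad
J_\alpha(s)=\int_0^s\log\frac{\phi(\eta(t))}{t}\,dt .
\]
By Stirling's formula and Riemann sums,
$\Omega^{-1}\log(\pi(y)/\pi(0))-I_\kappa(y/\Omega)\to0$ as $\Omega\to\infty$,
uniformly in $\kappa$ and for bounded $y/\Omega$. Also $\phi\le1/K$, so
$\pi(y+1)\le\pi(y)/2$ once $y\ge2\kappa\Omega/K$. We obtain the following
Laplace principle, for fixed $\alpha>0$:
\begin{itemize}
\item[(L)] if $\Omega\to\infty$ and $\kappa\to\kappa_\infty>0$, then the
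stationary law of $s$ concentrates on the set of maximizers of
$I_{\kappa_\infty}$ in $[0,\infty)$.
\end{itemize}
We will also use $\psi(s):=\phi\bigl(s/(1+s)\bigr)\le\phi(\eta(s))$. By
Lemma~\ref{lem:module},
\begin{equation}
\psi(s)/s=1-(1+D)\,s+o(s)\qquad\text{as }s\to0.
\label{eq:psi}
\end{equation}

\begin{theorem}[the constant and the threshold are sharp]\label{thm:sharp}
Let $K,R,\varepsilon>0$, and assume that $R<K/(K-2)$ if $K>2$. There is a
$K$-repression network with four species for which
\[
\Prob\Bigl(\frac{K+X_1(\infty)}{K+\bar x_1}>R\Bigr)>1-\varepsilon .
\]
Consequently, the supremum of $\E\bigl[(K+X_1(\infty))/(K+\bar x_1)\bigr]$
over all $K$-repression networks equals $K/(K-2)$ if $K>2$, and is infinite if
$K\le2$.
\end{theorem}

\begin{proof}
We have $1+D=(K-2q)/(1-q)$ and $1+\bar D=(K+1-q)/(1-q)$. For $q$ close enough
to $1$, we can therefore choose
\[
B_1>\max\{1+D,\,0\},\qquad 0<B_2<1+\bar D,\qquad B_2/B_1>R .
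\]
Let $\kappa=1+\omega$ and $\alpha=\omega^3$, with $\omega>0$ small. By
\eqref{eq:psi}, $\kappa\psi(s)>s$ for $0<s\le\omega/B_1$. So $I_\kappa'>0$ on
that interval, and (L) shows that $\Prob(s>\omega/B_1)\to1$ as
$\Omega\to\infty$.

On the other hand, by \eqref{eq:redeq}, the equilibrium value $\bar s$ is the
only zero in $[K/\Omega,\infty)$ of the function
\[
s\mapsto\kappa\,\bar\phi(\eta(s))-s+K/\Omega .
\]
This function is positive at $s=K/\Omega$. At $s=\omega/B_2$, we have
$1/\eta(s)=1/s+1+o(1)$ as $\omega\to0$. Hence
\[
\frac{\kappa\,\bar\phi(\eta(s))}{s}
=1+\omega\Bigl(1-\frac{1+\bar D}{B_2}\Bigr)+o(\omega)<1
\]
for small $\omega$. It follows that $\bar s<\omega/B_2$ for large $\Omega$.
Thus $\Prob(s/\bar s>R)\to1$. Proposition~\ref{prop:reduced} transfers this to
a repression network, whose first species we take to be $Y$. The last
assertion follows from this and Theorem~\ref{thm:main}.
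\end{proof}

\begin{theorem}[two distant phases]\label{thm:bistable}
Let $0<K<2$, $R>1$ and $\varepsilon>0$. There are a $K$-repression network
with four species and a level $\ell>0$ such that
\[
\Prob\bigl(K+X_1(\infty)<\ell\bigr)>\tfrac12-\varepsilon,
\qquad
\Prob\bigl(K+X_1(\infty)>R\ell\bigr)>\tfrac12-\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $q\in(K/2,1)$, so that $1+D<0$. By \eqref{eq:psi}, there is $s_*>0$ with
$\psi(s)>s$ on $(0,s_*]$. The function $J_0(s)=\int_0^s\log(\psi(t)/t)\,dt$
satisfies $J_0(s_*)>0$ and $J_0(s)=O(s^2)$ near zero. Choose $s_2\in(0,s_*)$
such that $J_0(s)<(s/s_*)J_0(s_*)$ on $(0,s_2]$, and put $s_1=s_2/R$.

By dominated convergence, $J_\alpha\to J_0$ uniformly on $[0,s_*]$ as
$\alpha\to0$. Fix $\alpha>0$ so small that
$J_\alpha(s)<(s/s_*)J_\alpha(s_*)$ on $[s_1,s_2]$. Then, for every $\kappa$
and every $s\in[s_1,s_2]$,
\[
I_\kappa(s)<\frac s{s_*}\,I_\kappa(s_*)\le\max\{I_\kappa(0),\,I_\kappa(s_*)\}.
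\]
So no $I_\kappa$ has a maximizer in $[s_1,s_2]$.

For $\kappa=1$, all maximizers exceed $s_2$, because $I_1'>0$ on $(0,s_*]$.
For a fixed $\kappa_0<\min\{1,Ks_1\}$, all maximizers are below $s_1$, because
$\phi\le1/K$. The stationary probability $\Prob(s<s_1)$ is continuous in
$\kappa$. By (L), for each large $\Omega$ it therefore equals $\frac12$ at
some $\kappa_\Omega\in[\kappa_0,1]$. Along a sequence on which $\kappa_\Omega$
converges, (L) gives $\Prob(s_1\le s\le s_2)\to0$. Take $\Omega$ large in this
sequence, set $\ell=\Omega s_1$, and apply Proposition~\ref{prop:reduced}.
\end{proof}

For $K>2$, this cannot happen with large $R$. If $\varepsilon<\frac12$,
multiplying the two inequalities in \eqref{eq:intro} shows that
$R\,(\frac12-\varepsilon)^2\le K^2/(K-2)^2$.

\section{Arbitrary dynamics below two molecules}

\begin{theorem}[universality]\label{thm:universal}
Let $0<K<2$ and $T,\varepsilon>0$. Let $g$ be a locally Lipschitz vector field
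on $(0,\infty)^m$. Let $S\subset(0,\infty)^m$ be a compact set such that, for
each $s^0\in S$, the solution $s(t;s^0)$ of $\dot s=g(s)$ exists in
$(0,\infty)^m$ for $0\le t\le T$. Then there are a $K$-repression network with
$n>m$ species and a number $\Omega>0$ with the following property. For every
$s^0\in S$, the chain started at $(\lfloor\Omega s^0\rfloor,0,\dots,0)$
satisfies
\[
\Prob\Bigl(\,\sup_{0\le t\le T}\ \max_{i\le m}
\Bigl|\frac{X_i(t)}\Omega-s_i(t;s^0)\Bigr|<\varepsilon\Bigr)>1-\varepsilon .
\]
\end{theorem}

\begin{proof}
Choose $q\in(0,1)$ with $q>K-1$, so that $c:=-D>0$. Let $B\subset(0,\infty)^m$
be a compact box whose interior contains all the solutions in question. We
will construct a network as in Proposition~\ref{prop:reduced}, and we write
$s_j=(K+Y_j)/\Omega$. Then $1/s_j\in\F$ for every $\Omega$. Fix a small
$\omega>0$.

\emph{Step 1 (approximation).} For $\vartheta\in[0,\infty)^m$, let
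\[
\Sigma_\vartheta=\sum_j\frac{\vartheta_j}{s_j},\qquad
R_\vartheta=\frac1{2+\Sigma_\vartheta}.
\]
Both $R_\vartheta$ and
$1-R_\vartheta=1/\bigl(1+1/(1+\Sigma_\vartheta)\bigr)$ belong to $\F$. The
closed linear span of the $R_\vartheta$ in $C(B)$ contains their one-sided
derivatives of all orders with respect to $\vartheta$ at $\vartheta=0$. These
are nonzero multiples of all the monomials in $1/s_1,\dots,1/s_m$. By
Weierstrass' theorem, the span is dense. (This argument is familiar from the
theory of neural networks \cite{LLPS}.) Choose finite linear combinations
$P_i$ of the $R_\vartheta$ such that
\[
|s_i^2P_i(s)+g_i(s)|<\omega\qquad\text{on }B .
\]
In $P_i$, rewrite each negative term $-rR_\vartheta$ as $r(1-R_\vartheta)-r$.
This shows that, for $\Lambda$ large enough,
\[
H_i:=c+P_i/\Lambda
\]
is the sum of a positive constant and a member of $\F$. Fix such a $\Lambda$.

\emph{Step 2 (the noise removes the constant).} For large $\tau$, put
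\[
\eta_i=\tau^{-3}+\frac1{H_i+\tau/s_i},\qquad d=\Lambda\tau,\qquad a=\Omega\,d\,\tau .
\]
These data have the form required in Proposition~\ref{prop:reduced}. As
$\tau\to\infty$, we have $\eta_i\to0$ and $1/\eta_i=\tau/s_i+H_i+o(1)$,
uniformly on $B$. Since $D=-c$, Lemma~\ref{lem:module} gives
\[
\frac1{\phi(\eta_i)}=\frac\tau{s_i}+\frac{P_i}\Lambda+o(1),
\qquad\text{and so}\qquad
d\bigl(\tau\phi(\eta_i)-s_i\bigr)=-s_i^2P_i+o(1).
\]
The drift of $s_i$ in the limiting network is
$d\bigl(\tau\phi(\eta_i)-s_i+K/\Omega\bigr)$. Fix $\tau$ large. Then, for all
large $\Omega$, this drift is within $2\omega$ of $g_i$ on $B$.

\emph{Step 3 (large copy numbers).} Until the process leaves $B$, its jumps
have size $1/\Omega$ and occur at rate $O(\Omega)$. By Doob's inequality, its
martingale part tends to zero in probability, uniformly on $[0,T]$ and in
$s^0$. Let $C$ be a Lipschitz constant for $g$ on $B$ in the sup norm. By
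Gronwall's inequality, with probability tending to one, the process stays
within $3\omega Te^{CT}$ of $s(t;s^0)$ up to time $T$ or its exit from $B$.
If $\omega$ was chosen small enough, this rules out an exit and makes the
error less than $\varepsilon/3$.

Fix a large $\Omega$. There are only finitely many initial states
$\lfloor\Omega s^0\rfloor$. Points $s^0$ with the same initial state have
solutions that differ by $O(1/\Omega)$, so it is enough to treat one $s^0$ for
each state, with tolerance $\varepsilon/2$. Staying at uniform distance less
than $\varepsilon/2$ from a continuous path is an open condition in the
Skorokhod space on $[0,T]$. Proposition~\ref{prop:reduced} and the portmanteau
theorem now give the required repression network.
\end{proof}

For instance, $g$ may have many attractors, a limit cycle, or chaotic
solutions, and $T$ may be as large as desired. The network depends on $T$ and
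on $\varepsilon$.

\begin{remark}[why activating edges need a condition]\label{rem:activation}
Large Michaelis constants alone give no protection once activation is allowed.
In a $K$-repression network, replace a term $a/(K+x_j)$ by
$a\Omega/(\Omega K+W)$, where $W$ has death rate $NW$ and birth rate
$N\bigl(1+\Omega kx_j/(k+x_j)\bigr)$. Let $N$, $\Omega$ and $k$ tend to
infinity, in that order. As in Lemma~\ref{lem:composite}, the limit is the
original network. The new Michaelis constants $\Omega K$ and $k$ are
arbitrarily large. Hence the behaviors in Theorems~\ref{thm:bistable}
and~\ref{thm:universal} also occur in networks \eqref{eq:sys} with all
$k_{ij}$ above any given bound. Condition \eqref{eq:margin} excludes this
amplification of single molecules.
\end{remark}

\section{A more general result}

The first-moment bound extends to bursts of production and to time-varying
inputs. Let the parameters in \eqref{eq:sys} be continuous functions of time,
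on a fixed signed graph. Let species $i$ be produced in independent batches,
distributed as a positive integer random variable $B_i$, at rate $f_i/\E B_i$.
The rate equations are then still \eqref{eq:sys}. Suppose that
\[
\beta:=\max_i\frac{\E B_i^2}{\E B_i}<\infty .
\]
We now compare the chain with a solution of \eqref{eq:sys}, which must not
grow too quickly.

\begin{theorem}[tracking for all time]\label{thm:general}
Suppose that \emph{(M$_K$)} holds at all times, with the same $\theta$. Let
$\xbar(t)$ be the solution of \eqref{eq:sys} with $\xbar(0)=X(0)$, and assume
that, for some $G\ge0$,
\[
\dot{\bar x}_i(t)\le G\,d_i(t)\bigl(\theta_i+\bar x_i(t)\bigr)
\qquad\text{for all $i$ and all $t\ge0$.}
\]
If $K>K_*:=1+\beta(1+G)$, then
\[
\E\Bigl[\Bigl(\frac{\theta_i+X_i(t)}{\theta_i+\bar x_i(t)}\Bigr)^{\pm1}\Bigr]
\le\frac K{K-K_*}
\qquad\text{for all $i$ and all $t\ge0$.}
\]
\end{theorem}

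\begin{proof}
Define $u_i$, $v_i$ and $\delta_i$ relative to $\xbar(t)$, and drop the index.
Put $A=\lambda(\xbar(t))/\bar z$ and $M=K/(K-K_*)$. The rate equation reads
$\dot{\bar z}/\bar z=d(A+\delta-1)$, so $0<A\le1+G$. A direct computation
gives
\[
(\partial_t+L)u=d\bigl[A(v-u)+\delta(1-u)\bigr].
\]
For the reciprocal, Jensen's inequality for the size-biased law of $B$ gives
\[
\frac1{\E B}\,\E\Bigl[\frac1z-\frac1{z+B}\Bigr]\ge\frac1{z(z+\beta)} .
\]
The terms containing $\theta-K$ can be discarded as in \eqref{eq:convex}, and
we get
\[
\frac{L(1/z)}d\le-\frac{\lambda}{z(z+\beta)}+\frac{z-K}{z(z-1)}
\le\frac{A^2}\lambda-\frac{2A}{\sqrt{z(z+\beta)}}+\frac1z-\frac{K-1}{z^2}
\le\frac{A^2}\lambda+\frac{1-2A}z-\frac{K-K_*}{z^2}.
\]
Using $u^{-1}-u^{-2}/M\le M-u^{-1}$, we conclude that
\[
(\partial_t+L)u^{-1}\le d\bigl[A(v^{-1}-u^{-1})+\delta(M-u^{-1})\bigr].
\]
Now apply Lemma~\ref{lem:linear} at the point $\xbar(t)$. The functions
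$y_i^\sigma=\E u_i^\sigma-M$ satisfy
\[
\dot y_i^\sigma\le d_i\Bigl[A_i\sum_{j\ne i}w_{ij}(t)\,y_j^{\sigma\sigma_{ij}}
-(A_i+\delta_i)\,y_i^\sigma\Bigr].
\]
They are negative at $t=0$, so by comparison they never become positive.
\end{proof}

For single births and $G=0$, we recover $K_*=2$. We do not claim that $K_*$ is
optimal in the other cases.

\section{Discussion}

The theorems of \cite{BBGL,Sontag} are invariant under a change of the unit of
concentration, and so they cannot distinguish one value of $K$ from another.
The Markov chain has a natural unit, the molecule. In that unit, $K$-repression
networks obey the parameter-free bound \eqref{eq:intro} for $K>2$, obey no
such bound for $K\le2$, and can imitate arbitrary dynamics for $K<2$. The
examples of \cite{PBE,LLBB,KQS} had shown that noise can substitute for
cooperativity in particular circuits. What is added here is the bound for all
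networks, its exact constant and threshold, and the universality below that
threshold.

The use of fold changes comes from \cite{Sontag}, and the weights $w_{ij}$ are
a shifted form of the scaled Jacobian entries in \cite{BBGL}. Keeping an upper
and a lower variable for each species is in the spirit of the monotone
embeddings of \cite{ESS}. The new point is that, for Michaelis--Menten
functions, the variables $u_i$ and $1/u_i$ satisfy linear inequalities with
constant coefficients on the whole orthant, and that these survive the jumps
of the chain. Recent work on related models addresses complementary questions:
limits on how far noise can be suppressed \cite{Anderson}, and rates of
convergence to stationarity \cite{GH}.

Several limitations should be kept in mind. We take the Michaelis--Menten
expressions as propensities, so slow promoter switching is outside the model.
The examples use widely separated time scales and copy numbers, and we have
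not estimated how wide the separation must be. At $K=2$ we prove that the bound
fails, but we do not know whether Theorems~\ref{thm:bistable}
and~\ref{thm:universal} hold. Finally, Theorem~\ref{thm:main} limits the
amplitude of anything that noise can create, but it is not a bound on the
mixing time. Whether a network with margin $K>2$ can keep a long memory of its
initial state in fluctuations of small amplitude remains open.

\begin{thebibliography}{99}

\bibitem{Anderson}
D.~F.~Anderson,
\emph{Noise tradeoffs, stationary information flow, and structural balance in
unit-birth networks},
arXiv:2605.15401, 2026.

\bibitem{BBGL}
F.~Blanchini, D.~Breda, G.~Giordano, D.~Liessi,
\emph{Michaelis--Menten networks are structurally stable},
Automatica \textbf{147} (2023) 110683.

\bibitem{ESS}
G.~A.~Enciso, H.~L.~Smith, E.~D.~Sontag,
\emph{Nonmonotone systems decomposable into monotone systems with negative
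feedback},
J.\ Differential Equations \textbf{224} (2006) 205--227.

\bibitem{GH}
M.~Gaillard, U.~Herbach,
\emph{Quantitative ergodicity for gene regulatory networks with
transcriptional bursting},
arXiv:2605.08345, 2026.

\bibitem{GDV}
T.~W.~Grunberg, D.~Del~Vecchio,
\emph{A Stein's method approach to the linear noise approximation for
stationary distributions of chemical reaction networks},
arXiv:2309.07386, 2023.

\bibitem{GBK}
A.~Gupta, C.~Briat, M.~Khammash,
\emph{A scalable computational framework for establishing long-term behavior
of stochastic reaction networks},
PLoS Computational Biology \textbf{10} (2014) e1003669.

\bibitem{HB}
F.~Holtorf, P.~I.~Barton,
\emph{Tighter bounds on transient moments of stochastic chemical systems},
arXiv:2104.01309, 2021.

\bibitem{KQS}
K.~H.~Kim, H.~Qian, H.~M.~Sauro,
\emph{Nonlinear biochemical signal processing via noise propagation},
J.\ Chem.\ Phys.\ \textbf{139} (2013) 144108; arXiv:1309.2588.

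\bibitem{Kurtz70}
T.~G.~Kurtz,
\emph{Solutions of ordinary differential equations as limits of pure jump
Markov processes},
J.\ Appl.\ Probab.\ \textbf{7} (1970) 49--58.

\bibitem{Kurtz92}
T.~G.~Kurtz,
\emph{Averaging for martingale problems and stochastic approximation},
in: Applied Stochastic Analysis, LNCIS 177, Springer, 1992, pp.~186--209.

\bibitem{LLPS}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, S.~Schocken,
\emph{Multilayer feedforward networks with a nonpolynomial activation function
can approximate any function},
Neural Networks \textbf{6} (1993) 861--867.

\bibitem{LLBB}
A.~Lipshtat, A.~Loinger, N.~Q.~Balaban, O.~Biham,
\emph{Genetic toggle switch without cooperative binding},
Phys.\ Rev.\ Lett.\ \textbf{96} (2006) 188101.

\bibitem{PBE}
J.~Paulsson, O.~G.~Berg, M.~Ehrenberg,
\emph{Stochastic focusing: fluctuation-enhanced sensitivity of intracellular
regulation},
Proc.\ Natl.\ Acad.\ Sci.\ USA \textbf{97} (2000) 7148--7153.

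\bibitem{Sontag}
E.~D.~Sontag,
\emph{Global stability of Michaelis--Menten networks},
arXiv:2610.24351, 2026.

\end{thebibliography}
\end{document}
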